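# Spurious limit points of the relaxed barrier method for mathematical programs with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior-point method of Liu and Sun for mathematical programs with equilibrium constraints keeps the relaxation parameter θ proportional to the barrier parameter μ, whereas the traditional approach sends μ to zero first. We ask whether this shortcut changes the possible limit points when the lower-level multiplier is not unique. We answer the question for sequences of exact second-order points converging to a regular vertex. At such a point the multipliers form a simple polytope, and the active gradients are independent in the joint variables. For a fixed ratio θ/μ, and for a diverging ratio, we give a necessary and sufficient condition for the limit to be B-stationary at generic values of the upper-level multipliers. Suppose the lower level has at least two variables and its active gradients are in general position. Then the first condition fails whenever the multiplier is not unique, while the second holds on a nonempty open set of such configurations. With a fixed ratio, local minimizers can even converge to a strict local maximizer. Finally, a cyclic choice of unequal relaxation parameters restores B-stationarity at every regular vertex, provided that the iterates converge and upper-level strict complementarity holds.

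**Key words.** B-stationarity, bilevel programming, equilibrium constraints, interior-point methods, nonunique multipliers

## 1. Introduction

Let $f:\mathbb R^{n+m}\to\mathbb R$, $c:\mathbb R^{n+m}\to\mathbb R^{q}$ and $F:\mathbb R^{n+m}\to\mathbb R^m$ be of class $C^2$. Let $g:\mathbb R^{n+m}\to\mathbb R^\ell$ be of class $C^3$, with each $g_j(x,\cdot)$ convex. Writing $z=(x,y)$, we study the mathematical program with equilibrium constraints (MPEC)

$$\min\ f(z)\quad\text{s.t.}\quad c(z)\le0,\quad y\in\mathcal S(x).\tag{1}$$

Here $y\in\mathcal S(x)$ means that $g(x,y)\le0$ and $F(x,y)^\top(y'-y)\ge0$ for all $y'$ with $g(x,y')\le0$.

Liu and Sun [12] replace this variational inequality by its KKT system and relax complementarity in the manner of Scholtes [15]:

$$H(z,\lambda):=F(z)+\sum_{j=1}^\ell\lambda_j\nabla_yg_j(z)=0,\quad\lambda\ge0,\quad g(z)\le0,\quad-\lambda_jg_j(z)\le\theta.\tag{2}$$

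All inequalities are then treated by a logarithmic barrier with parameter $\mu$. Traditionally one lets $\mu\to0$ for each fixed $\theta$, and afterwards $\theta\to0$. Liu and Sun instead put $\theta=\tau\mu$ for a constant $\tau$. Joint reductions of the two parameters are also used in [4,14] and in the recent solver CCOpt [13].

Like the smoothing method of [7], the analysis in [12] assumes that the active vectors $\nabla_yg_j$ are linearly independent, so that $\lambda$ is unique. This is a real restriction, since it cannot in general be arranged for all $x$ by perturbing the data [10]. Dempe and Dutta [5] showed that, without it, a local minimizer in the variables $(z,\lambda)$ need not be a local minimizer of (1); see also [2,3,9]. The known second-order convergence results for smoothing and relaxation [8,11,15] give stationarity in the variables $(z,\lambda)$, so they do not exclude these artificial solutions. Dempe and Franke [6] studied relaxations of the KKT reformulation of bilevel programs. For a different scheme, a gap penalty, examples in [16] show local minimizers tending to a strict local maximizer.

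The artificial solutions form flat sets, because $f$ does not depend on $\lambda$. The relaxation tilts these sets by an amount of order $\theta$, and the barrier tilts them by an amount of order $\mu$. The choice $\theta=\tau\mu$ is precisely the one in which the two effects compete. This raises a question that we have not found in the literature: *which artificial solutions survive the tilt, and does the shortcut $\theta=\tau\mu$ make a difference?*

We answer it at regular vertices (Assumption 1), for exact second-order points of the barrier problems. The results are as follows.

1. For a fixed ratio, such limits are B-stationary for generic upper-level multipliers if and only if every extreme ray of a certain cone of lower-level gradients comes from at least two constraints (Theorem 1). The condition does not depend on $\tau$.
2. For a diverging ratio, which includes the traditional approach, the exact condition is different and strictly weaker (Theorem 2). For $m\ge2$ and gradients in general position, the shortcut admits spurious limits whenever the multiplier is not unique. The traditional approach avoids them, for generic upper-level multipliers, on an open set of such configurations (Corollary 1 and Example 3).
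3. Suppose that one product at a time is relaxed by $\theta$ and the others by $o(\theta)$. If the iterates converge to a regular vertex with upper-level strict complementarity, then this point is B-stationary for (1), whatever the ratio $\theta/\mu$ (Theorem 3).

Two of our tools are borrowed. Testing curvature along directions that keep the complementarity products fixed goes back to [8,15] and is used in Proposition 4 of [12]. Selecting the limit of a barrier trajectory by a rescaled problem is classical in convex programming [1].

Section 2 describes stationarity at a regular vertex. Section 3 gives necessary and sufficient conditions for limits of the barrier problems, and Section 4 derives the two criteria. Section 5 presents the modified algorithm, and Section 6 contains examples.

We write $\mathcal F$ for the feasible set of (1), and put $s_j(z)=-g_j(z)$ and $a_j(z)=\nabla_yg_j(z)$. For a fixed point $z^*\in\mathcal F$ we use

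$$I=\{j\mid g_j(z^*)=0\},\qquad A=\{i\mid c_i(z^*)=0\},\qquad a_j=a_j(z^*),$$

$$\Lambda=\Big\{\lambda\in\mathbb R^I_+\ \Big|\ F(z^*)+\sum_{j\in I}\lambda_ja_j=0\Big\},\qquad E=\{j\in I\mid\lambda_j=0\text{ for some }\lambda\in\Lambda\}.$$

## 2. Stationary properties of MPEC at a regular vertex

The following assumption is in force in all statements about $z^*$.

**Assumption 1.** *The point $z^*\in\mathcal F$ is a **regular vertex**, that is:*

*(1) the gradients $\nabla g_j(z^*)$, $j\in I$, and $\nabla c_i(z^*)$, $i\in A$, taken with respect to $(x,y)$, are linearly independent;*

*(2) $\Lambda$ is nonempty and bounded, and for each $\lambda\in\Lambda$ the vectors $a_j$ with $\lambda_j>0$ span $\mathbb R^m$.*

For a linear bilevel program with generic coefficients, this holds at every feasible point where the lower level has a Slater point. The multiplier is unique if and only if $|I|=m$, or equivalently $E=\emptyset$. The MPEC-LICQ of [12] holds at $(z^*,\lambda)$ for every $\lambda\in\Lambda$. Indeed, by (2) the coefficients of the gradients of $H$ vanish in any linear dependence, and then (1) applies.

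Since $\Lambda$ is bounded, Gordan's theorem gives $p^\circ$ with $a_j^\top p^\circ>0$ for all $j\in I$. Hence the lower level has a Slater point for $x$ near $x^*$, and its KKT system describes $\mathcal S(x)$. Multiplying $H=0$ by $p^\circ$ also shows the following.

$(*)$ *For $z$ near $z^*$, $\lambda\ge0$ and $H(z,\lambda)=0$, the vector $\lambda_I$ is bounded whenever the remaining components of $\lambda$ are.*

For a vertex $v$ of $\Lambda$, let $B(v)$ be its support and $N(v)=I\setminus B(v)$. The vectors $a_j$, $j\in B(v)$, form a basis. Writing $a_i=\sum_{j\in B(v)}T_{ij}a_j$ for $i\in N(v)$, we have on $\Lambda$

$$\lambda_j=v_j-\sum_{i\in N(v)}T_{ij}\lambda_i,\qquad j\in B(v).\tag{3}$$

Thus strictly positive vectors are dense in $\Lambda$. The support of each $\lambda\in\Lambda$ contains some $B(v)$, and $E=\bigcup_vN(v)$.

Near $z^*$ we use the coordinates $(s,t,u)$. Here $s=s_I(z)$, $t=-c_A(z)$, and $u$ is a linear function of $z-z^*$ that completes the system.

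**Definition 1.** *The point $z^*$ is **weakly stationary** if*

$$\nabla f(z^*)+\sum_{i\in A}\zeta_i\nabla c_i(z^*)+\sum_{j\in I}\eta_j\nabla g_j(z^*)=0\quad\text{with }\zeta\ge0.$$

*In coordinates, this means $\nabla_uf=0$, $\zeta=\nabla_tf\ge0$ and $\eta=\nabla_sf$. We then put $J=\{j\in I\mid\eta_j<0\}$.*

***Upper-level strict complementarity** means that $\eta_j\ne0$ for all $j\in E$.*

*The objective is **nondegenerate** if $z^*$ is weakly stationary, $\zeta>0$, $\eta_j\neq0$ for all $j\in I$, and $\nabla^2_{uu}f$ is positive definite at $z^*$.*

Every $\eta$ without zero components belongs to a nondegenerate objective, for instance $\eta^\top s+\sum_it_i+\|u\|^2$. Recall that $z^*$ is **B-stationary** if $\nabla f(z^*)^\top d\ge0$ for all $d$ in the tangent cone of $\mathcal F$ at $z^*$.

**Lemma 1.** *Near $z^*$, the set $\mathcal F$ is the union, over the vertices $v$ of $\Lambda$, of the pieces $\{s_{B(v)}=0,\ s_{N(v)}\ge0,\ t\ge0\}$. Hence $z^*$ is B-stationary if and only if it is weakly stationary and $J\cap E=\emptyset$.*

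*Proof.* On the piece of $v$, put $\lambda_j=0$ outside $B(v)$ and solve $H=0$ for $\lambda_{B(v)}$. The solution is close to $v$, hence positive, so the point is feasible.

Conversely, let $z^k\to z^*$ be feasible. By $(*)$, the multipliers converge along a subsequence to a point of $\Lambda$, which is positive on some $B(v)$. Then $s_{B(v)}(z^k)=0$ for large $k$ in the subsequence. This proves the first assertion, and the second follows from $E=\bigcup_vN(v)$. ∎

## 3. The relaxed barrier problem

We allow a separate relaxation parameter $\vartheta_j>0$ for each product. After elimination of the slack variables, the relaxed barrier problem of [12] is, up to an additive constant,

$$(\mathrm{RB}(\mu,\vartheta))\qquad\min\ f(z)-\mu\sum_{i=1}^q\ln(-c_i(z))+\mu\sum_{j=1}^\ell\psi(\omega_j)\quad\text{s.t.}\quad H(z,\lambda)=0,\tag{4}$$

where

$$\omega_j=\lambda_js_j(z)/\vartheta_j,\qquad\psi(\omega)=-\ln\big(4\omega(1-\omega)\big)\ge0.$$

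The domain is given by $c<0$, $\lambda_j>0$, $s_j>0$ and $\omega_j<1$. We write $\mathrm{RB}(\mu,\theta)$ when all $\vartheta_j$ equal $\theta$.

Let $L$ be the objective of (4) plus $\pi^\top H$. A feasible $(z,\lambda)$ is a **second-order point** if, for some $\pi$, we have $\nabla L=0$ and $\nabla^2L$ is positive semidefinite on the null space of the Jacobian of $H$. For $z$ near $z^*$ this Jacobian has rank $m$, so local minimizers are second-order points.

**Definition 2.** *Let $\tau\in(0,\infty]$. A **$\tau$-sequence** is a sequence of positive pairs $(\mu_k,\theta_k)\to(0,0)$ with $\tau_k:=\theta_k/\mu_k\to\tau$.*

*(1) The point $z^*$ is a **$\tau$-limit** if, for some $\tau$-sequence, there are second-order points $(z^k,\lambda^k)$ of $\mathrm{RB}(\mu_k,\theta_k)$ with $z^k\to z^*$.*

*(2) It is a **$\tau$-trap** if it is not B-stationary and, for every $\tau$-sequence, the problems $\mathrm{RB}(\mu_k,\theta_k)$ have local minimizers for large $k$ with $z^k\to z^*$.*

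The traditional approach corresponds to $\tau=\infty$. By a diagonal argument, every iterated limit of second-order points (first $\mu\to0$, then $\theta\to0$) is an $\infty$-limit. Conversely, every $\infty$-trap is such an iterated limit, since (2) covers all $\infty$-sequences.

The equation $-\psi'(\omega)=\sigma$ has the solution

$$\Omega(\sigma)=\frac{2}{\sigma+2+\sqrt{\sigma^2+4}}.$$

This function decreases from $1$ to $0$. It satisfies $\Omega(0)=\frac12$, and $\Omega(\sigma)\ge1/(\sigma+2)$ for $\sigma\ge0$.

### 3.1. Limits of second-order points

**Lemma 2.** *Let $\mu_k\to0$ and $\theta_k:=\max_j\vartheta^k_j\to0$. Let $(z^k,\lambda^k)$ be second-order points of $\mathrm{RB}(\mu_k,\vartheta^k)$ with $z^k\to z^*$. Then $z^*$ is weakly stationary. Along a subsequence, $\lambda^k_I\to\lambda^*\in\Lambda$, and there are $\eta^k\to\eta$ in $\mathbb R^I$ and $p^k\to p$ in $\mathbb R^m$ with the following properties.*

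*(1) For $j\in I$,*

$$a_j(z^k)^\top p^k=\frac{\vartheta^k_j}{\theta_k}\,\frac{\eta_j^k\,\omega_j^k}{(\lambda_j^k)^2},\qquad\omega^k_j=\Omega\Big(\frac{\vartheta^k_j\eta^k_j}{\mu_k\lambda^k_j}\Big).\tag{5}$$

*(2) Let $\operatorname{supp}\lambda^*\subset D\subset\operatorname{supp}\lambda^*\cup\operatorname{supp}\eta$, and let $d\in\mathbb R^D$ satisfy $\sum_{j\in D}d_ja_j=0$. Then there are $d^k\to d$ such that*

$$\liminf_{k\to\infty}\ \sum_{j\in D}a_j(z^k)^\top p^k\,\frac{(d^k_j)^2}{\lambda^k_j}\ \ge\ 0.\tag{6}$$

*Proof.* For $j\notin I$ we have $\lambda^k_j<\theta_k/s_j(z^k)=O(\theta_k)$. By $(*)$ we may therefore assume that $\lambda_I^k\to\lambda^*\in\Lambda$. Put

$$\zeta^k_i=-\mu_k/c_i(z^k),\qquad\eta_j^k=-\mu_k\psi'(\omega^k_j)\lambda^k_j/\vartheta^k_j$$

for all $i$ and $j$. This gives the second equation of (5). With all functions evaluated at $(z^k,\lambda^k)$, the condition $\nabla L=0$ reads

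$$\nabla f+\sum_i\zeta^k_i\nabla c_i+\sum_j\eta^k_j\nabla g_j+\nabla_zH\,\pi^k=0,\tag{7}$$

$$a_j(z^k)^\top\pi^k=\eta^k_js_j/\lambda^k_j,\qquad j=1,\dots,\ell.\tag{8}$$

For $j\in\operatorname{supp}\lambda^*$ we have $s_j/\lambda_j^k\le\theta_k/(\lambda^k_j)^2=O(\theta_k)$. The corresponding $a_j$ span $\mathbb R^m$, so (8) gives $\|\pi^k\|=O(\theta_k\|\eta_I^k\|)$. For $j\notin I$, (8) gives $\eta^k_j=O(\theta_k\|\pi^k\|)$. Moreover, $\zeta^k_i\to0$ for $i\notin A$.

Now (7) and Assumption 1(1) show that $(\zeta^k_A,\eta^k_I)$ is bounded and converges to multipliers $(\zeta,\eta)$ as in Definition 1. Thus $p^k=\pi^k/\theta_k$ is bounded, and we may assume that it converges. The first equation of (5) is (8) divided by $\theta_k$.

To prove (2), note first that $s_j/\lambda^k_j=O(\theta_k)$ for all $j\in D$. We have seen this when $\lambda^*_j>0$, and it follows from (8) when $\eta_j\ne0$. Given $h\in\mathbb R^D$, let $\Delta z$ be the least-norm solution of

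$$\nabla s_j^\top\Delta z=-\frac{s_j}{\lambda^k_j}h_j\ \ (j\in D),\qquad\nabla s_j^\top\Delta z=0\ \ (j\in I\setminus D),\qquad\nabla c_i^\top\Delta z=0\ \ (i\in A).$$

Then $\|\Delta z\|=O(\theta_k\|h\|)$. Put $\Delta\lambda_j=h_j$ for $j\in D$, $\Delta\lambda_j=0$ for $j\in I\setminus D$, and $\Delta\lambda_j=-\lambda^k_j\nabla s_j^\top\Delta z/s_j$ for $j\notin I$. Every product $\lambda_js_j$ has zero derivative along $\Delta=(\Delta z,\Delta\lambda)$.

The derivative of $H$ along $\Delta$ is a linear function of $h$. As $k\to\infty$, it converges to the surjective map $h\mapsto\sum_{j\in D}h_ja_j$. Its kernel therefore contains vectors $d^k\to d$, and we take $h=d^k$.

In $\Delta^\top\nabla^2L\,\Delta$, the terms containing $\psi''$ vanish, and so do the terms containing $(\nabla c_i^\top\Delta z)^2$ with $i\in A$. The other terms that are quadratic in $\Delta z$ have bounded coefficients, so they are $O(\theta_k^2)$. The mixed terms of $(\pi^k)^\top H$ are $O(\|\pi^k\|\,\|\Delta z\|)=O(\theta_k^2)$. There remain the mixed terms of the products, which by (8) equal

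$$-2\,\frac{\eta^k_j}{\lambda^k_j}\,\Delta\lambda_j\,\nabla s_j^\top\Delta z=2\,a_j(z^k)^\top\pi^k\,\frac{(\Delta\lambda_j)^2}{\lambda^k_j}.$$

These are zero for $j\in I\setminus D$ and $O(\theta_k^2)$ for $j\notin I$. Dividing $\Delta^\top\nabla^2L\,\Delta\ge0$ by $2\theta_k$ gives (6). ∎

**Proposition 1.** *Let $z^*$ be a $\tau$-limit, and let $\lambda^*$ and $p$ be given by Lemma 2.*

*(1) For $j\in J$ we have $\lambda^*_j>0$ and $a_j^\top p<0$. The vectors $a_j$, $j\in J$, are linearly independent.*

*(2) If $\tau<\infty$ and $\eta_j>0$, then $\lambda_j^*>0$ and $a_j^\top p>0$.*

*(3) If $\tau=\infty$, there is a vertex $v$ with $J\subset B(v)$ such that*

$$a_j^\top p=\min\{\eta_j,0\}/v_j^2\quad(j\in B(v)),\qquad a_i^\top p\ge0\quad(i\in N(v),\ \eta_i\ne0).$$

*Proof.* (1) For $j\in J$ and large $k$ we have $\omega^k_j>\frac12$, so $a_j(z^k)^\top p^k\le\eta^k_j/(2(\lambda^k_j)^2)$. The left side is bounded, which gives the first two claims. With $D=\operatorname{supp}\lambda^*$, inequality (6) becomes

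$$\sum_{j\in D}\frac{a_j^\top p}{\lambda^*_j}\,d_j^2\ge0\quad\text{whenever}\quad\sum_{j\in D}d_ja_j=0.\tag{9}$$

Hence any such $d$ that is supported in $J$ is zero.

(2) The lower bound on $\Omega$ and (5) give

$$a_j(z^k)^\top p^k\ge\frac{\eta^k_j}{\lambda^k_j(\tau_k\eta^k_j+2\lambda^k_j)}.$$

The left side is bounded, so $\lambda^*_j>0$, and the right side has a positive limit.

(3) For $j\in\operatorname{supp}\lambda^*$, the limit of $\omega^k_j$ is $1$ if $\eta_j<0$ and $0$ if $\eta_j>0$. So $a_j^\top p=\min\{\eta_j,0\}/(\lambda^*_j)^2$ for all these $j$. Choose a vertex $v$ with $B(v)\subset\operatorname{supp}\lambda^*$ and apply (9) to $d=v-\lambda^*$. It follows that $v_J=\lambda^*_J>0$, which proves the assertions on $B(v)$. If $i\in N(v)$ and $\eta_i\ne0$, then $\eta_i>0$, and (5) gives $a_i^\top p\ge0$. ∎

In case (3) we have $\eta_{N(v)}\ge0$. Thus an $\infty$-limit is always B-stationary on at least one of the pieces in Lemma 1. Example 2 shows that this fails for finite $\tau$.

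### 3.2. Limits of local minimizers

For $\tau\in(0,\infty]$, define

$$\varphi_\tau(r)=\inf_{0<\omega<1}\{r\omega+\psi(\omega)/\tau\}.$$

Then $\varphi_\infty(r)=\min\{r,0\}$. For finite $\tau$ we have $\varphi_\tau(0)=0$ and $\varphi'_\tau(r)=\Omega(\tau r)$. The function $\varphi_\tau(r)$ is nondecreasing in $r$ and jointly continuous in $(\tau,r)$. Its limit $\varphi_\tau(+\infty)$ is $+\infty$ for finite $\tau$ and $0$ for $\tau=\infty$.

For $\eta\in\mathbb R^I$ without zero components, and $\lambda\in\Lambda$ with $\lambda_J>0$, put

$$\Psi_\tau(\lambda)=\sum_{j\in I}\varphi_\tau(\eta_j/\lambda_j),\tag{10}$$

where $\eta_j/0=+\infty$ for $\eta_j>0$. This function is the tilt mentioned in the introduction. It is lower semicontinuous in $(\tau,\eta,\lambda)$.

**Definition 3.** *A **well** of $\Psi_\tau$ is a bounded open set $O\subset\mathbb R^I$ such that $\lambda_J>0$ on its closure $\overline O$ and*

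$$\inf_{\Lambda\cap O}\Psi_\tau<\inf_{\Lambda\cap\partial O}\Psi_\tau,$$

*with the convention $\inf\emptyset=+\infty$.*

As functions of $\eta$, the left side is upper semicontinuous and the right side is lower semicontinuous. So a well remains a well under small changes of $\eta$.

**Proposition 2.** *Let $f$ be nondegenerate, and let $\Psi_\tau$ have a well. Then, for every $\tau$-sequence, the problems $\mathrm{RB}(\mu_k,\theta_k)$ have local minimizers for large $k$ with $z^k\to z^*$.*

*Proof.* Note that $\mu_k=O(\theta_k)$. By Taylor's theorem, there are constants $\gamma,K>0$ and a closed ball $U$ around $z^*$ on which

$$f(z)-f(z^*)\ge\eta^\top s+\zeta^\top t+\gamma\|u\|^2-K(\|s\|^2+\|t\|^2).\tag{11}$$

Shrink $U$ so that the inactive constraints stay inactive, $K|s_j|\le\eta_j/2$ for $j\in I\setminus J$, and $K|t_i|\le\zeta_i/2$ for $i\in A$.

Let $O$ be the well. Let $X_k$ be the set of feasible points of $\mathrm{RB}(\mu_k,\theta_k)$ with $z\in U$ and $\lambda_I\in\overline O$. Up to a positive factor and an additive constant, the objective is

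$$\Phi_k=\frac{f(z)-f(z^*)}{\theta_k}+\frac1{\tau_k}\Big[\sum_{j=1}^\ell\psi(\omega_j)-\sum_{i\in A}\Big(1+\ln\frac{\zeta_it_i}{\mu_k}\Big)-\sum_{i\notin A}\ln\frac{c_i(z)}{c_i(z^*)}\Big].$$

*Upper bound.* Choose a strictly positive $\lambda^\circ\in\Lambda\cap O$ and $\omega^\circ\in(0,1)^I$ such that

$$V:=\sum_{j\in I}\Big[\frac{\eta_j\omega^\circ_j}{\lambda^\circ_j}+\frac{\psi(\omega^\circ_j)}{\tau}\Big]<\inf_{\Lambda\cap\partial O}\Psi_\tau.$$

Define $z$ by $s_j=\theta_k\omega_j^\circ/\lambda^\circ_j$, $t_i=\mu_k/\zeta_i$ and $u=0$. Put $\lambda_j=\theta_k/(2s_j(z))$ for $j\notin I$. For some vertex $v$, put $\lambda_{N(v)}=\lambda^\circ_{N(v)}$ and solve $H=0$ for $\lambda_{B(v)}$. Then $\lambda_I\to\lambda^\circ$ and $\omega_I\to\omega^\circ$. These points lie in $X_k$ for large $k$, and their values $\Phi_k$ tend to $V$.

*Existence.* On a sublevel set of $\Phi_k$ in $X_k$, each $\omega_j$ stays away from $0$ and $1$, and each $t_i$ stays away from $0$. Since $\lambda_j$ and $s_j$ are bounded above, they also stay away from $0$. The sublevel sets are therefore compact. Thus $\Phi_k$ has a minimizer $(z^k,\lambda^k)$ on $X_k$, with value at most $V+o(1)$.

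*Lower bound.* For $j\in J$ we have $s_j\le\theta_k/\lambda^k_j=O(\theta_k)$. Use (11), together with the fact that $r/4-\ln r$ is bounded below. At the minimizers this gives

$$\theta_k\Phi_k\ge\frac12\sum_{j\in I\setminus J}\eta_js_j+\frac14\zeta^\top t+\gamma\|u\|^2-O(\theta_k).$$

Hence $s$, $t$ and $\|u\|^2$ are $O(\theta_k)$, and $z^k\to z^*$. Using (11) again, now with $r-1-\ln r\ge0$, we get

$$\Phi_k\ge\sum_{j\in I}\Big[\frac{\eta_j\omega^k_j}{\lambda_j^k}+\frac{\psi(\omega^k_j)}{\tau_k}\Big]+o(1)\ge\sum_{j\in I}\varphi_{\tau_k}(\eta_j/\lambda^k_j)+o(1).$$

Every limit point $\bar\lambda$ of $\lambda_I^k$ thus lies in $\Lambda\cap\overline O$ and satisfies $\Psi_\tau(\bar\lambda)\le V$. Consequently $\bar\lambda\in O$. For large $k$ the restrictions $z\in U$ and $\lambda_I\in\overline O$ are inactive, so $(z^k,\lambda^k)$ is a local minimizer of $\mathrm{RB}(\mu_k,\theta_k)$. ∎

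## 4. The ratio of the parameters and B-stationarity

### 4.1. A fixed ratio

The cone generated by $\{a_j\mid j\in E\}$ is pointed, because $a_j^\top p^\circ>0$.

**Condition 1.** *Every extreme ray of this cone contains $a_j$ for at least two indices $j\in E$.*

The condition holds if the multiplier is unique, and it holds if $m=1$.

**Theorem 1.** *Let $z^*$ be a regular vertex, and let $0<\tau<\infty$.*

*(A) Suppose that Condition 1 holds. If $z^*$ is a $\tau$-limit with upper-level strict complementarity, then it is B-stationary.*

*(B) Suppose that Condition 1 fails. Then there is a nonempty open set of vectors $\eta$ such that $z^*$ is a $\tau$-trap for every nondegenerate objective with multiplier $\eta$.*

*Proof.* (A) By Proposition 1, $a_j^\top p$ and $\eta_j$ have the same sign for all $j\in E$. If $J\cap E\ne\emptyset$, then $p$ has a negative inner product with some extreme ray of the cone. This ray contains two vectors $a_i$ and $a_{i'}$ with distinct $i,i'\in E$. Both indices lie in $J$, which contradicts Proposition 1(1). Lemma 1 now applies.

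(B) Let $a_{j_0}$ be the only generator on some extreme ray. Then it is not a nonnegative combination of the $a_i$ with $i\in E\setminus\{j_0\}$. Farkas' lemma, followed by the addition of a small multiple of $p^\circ$, gives a vector $p$ with

$$a_{j_0}^\top p<0,\qquad a_i^\top p>0\ \ (i\in E\setminus\{j_0\}),\qquad a_j^\top p\ne0\ \ (j\in I).$$

Choose a vertex $v$ with $v_{j_0}>0$. Then $N(v)\subset E\setminus\{j_0\}$.

The continuous function $r\mapsto r\,\Omega(\tau r/v_j)/v_j^2$ has the sign of $r$, so its range contains a neighborhood of zero. After scaling $p$ down, we can therefore solve

$$\eta_j\,\Omega(\tau\eta_j/v_j)/v_j^2=a_j^\top p,\qquad j\in B(v).$$

These $\eta_j$ are nonzero, and $\eta_{j_0}<0$.

Let $G(\lambda)=\sum_{j\in B(v)}\varphi_\tau(\eta_j/\lambda_j)$. For $\lambda\in\Lambda$ we have $\sum_{j\in I}(\lambda_j-v_j)a_j=0$. Hence

$$\nabla G(v)^\top(\lambda-v)=-\sum_{j\in B(v)}(a_j^\top p)(\lambda_j-v_j)=\sum_{i\in N(v)}(a_i^\top p)\lambda_i.$$

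By (3), the right side is at least a positive multiple of $\|\lambda-v\|$. So there are a small open ball $O$ around $v$, with $\lambda_{B(v)}>0$ on $\overline O$, and a number $\delta>0$ such that $G\ge G(v)+2\delta$ on $\Lambda\cap\partial O$.

Choose a strictly positive $\lambda^\circ\in\Lambda\cap O$ with $G(\lambda^\circ)<G(v)+\delta$. Then choose $\eta_i>0$, $i\in N(v)$, so small that $\sum_{i\in N(v)}\varphi_\tau(\eta_i/\lambda_i^\circ)<\delta$. Since $\Psi_\tau\ge G$, the set $O$ is a well. It remains one for all nearby $\eta$. As $j_0\in J\cap E$, the claim follows from Proposition 2 and Lemma 1. ∎

**Remark.** These traps do not trigger the diagnostics of [12]. The MPEC-LICQ holds at the limit. By Proposition 1 we have $\lambda^*>0$, so strict complementarity holds as well. Each $\omega^k_j$ has a limit in $(0,1)$, by (5) for $j\in I$ and by (8) for $j\notin I$, where the limit is $\frac12$. Hence the multipliers $\mu_k/\lambda^k_j$, $\mu_k/s_j$ and $\mu_k/(\theta_k-\lambda_j^ks_j)$ are bounded, as are $\zeta^k$ and $\pi^k$. There is no conflict with the theorems of [12], which assume that the $a_j$, $j\in I$, are independent.

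### 4.2. A diverging ratio

**Condition 2.** *There is no $w\in\mathbb R^I_+$, with $w_j>0$ for some $j\in E$, such that all minimizers of $w^\top\lambda$ over $\Lambda$ agree on $\operatorname{supp}w$ and are positive there.*

**Theorem 2.** *Let $z^*$ be a regular vertex.*

*(A) Suppose that Condition 2 holds. Then there is a finite union $Z$ of hyperplanes in $\mathbb R^I$, determined by $\Lambda$, with the following property: if $z^*$ is an $\infty$-limit and $\eta\notin Z$, then $z^*$ is B-stationary.*

*(B) Suppose that Condition 2 fails. Then there is a nonempty open set of vectors $\eta$ such that $z^*$ is an $\infty$-trap for every nondegenerate objective with multiplier $\eta$.*

*Moreover, Condition 1 implies Condition 2.*

*Proof.* (A) Let $Z$ consist of the hyperplanes $\eta_j=0$, $j\in E$, and the hyperplanes

$$\sum_{j\in J'}T_{ij}\eta_j/v_j^2=0.$$

Here $v$ is a vertex, $J'\subset B(v)$, $i\in N(v)$, and $(T_{ij})_{j\in J'}\ne0$.

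Suppose that $\eta\notin Z$ and $J\cap E\neq\emptyset$. Take $v$ and $p$ from Proposition 1(3). Put $w_j=-\eta_j/v_j^2$ on $J$ and $w_j=0$ elsewhere. For $i\in N(v)$ we have $a_i^\top p=\sum_{j\in J}T_{ij}\eta_j/v_j^2\ge0$. Thus, by (3),

$$w^\top(\lambda-v)=\sum_{i\in N(v)}(a_i^\top p)\lambda_i\ge0\qquad(\lambda\in\Lambda).$$

At a minimizer, $\lambda_i=0$ whenever $a_i^\top p>0$. If $a_i^\top p=0$, then $T_{ij}=0$ for all $j\in J$, because $\eta\notin Z$. By (3), every minimizer satisfies $\lambda_J=v_J>0$. This contradicts Condition 2.

(B) Let $w$ violate Condition 2, and let $\bar\lambda$ be a minimizer. Put $\eta_j=-w_j\bar\lambda_j^2$ on $\operatorname{supp}w$ and $\eta_j=1$ elsewhere. Then $J=\operatorname{supp}w$, and

$$\Psi_\infty(\lambda)-\Psi_\infty(\bar\lambda)=w^\top(\lambda-\bar\lambda)+O(\|\lambda_J-\bar\lambda_J\|^2).$$

The point $\bar\lambda_J$ is the unique minimizer of a linear function on a polytope, namely the projection of $\Lambda$ to $\mathbb R^J$. So $w^\top(\lambda-\bar\lambda)$ is at least a positive multiple of $\|\lambda_J-\bar\lambda_J\|$. For small $\delta$ and large $R$, the set $\{\|\lambda_J-\bar\lambda_J\|<\delta,\ \|\lambda\|<R\}$ is therefore a well. It remains one for nearby $\eta$, and Proposition 2 and Lemma 1 apply.

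For the last assertion, suppose that Condition 2 fails, and apply Proposition 1(3) to a trap from (B). We obtain $p$ such that $a_j^\top p<0$ exactly for $j\in J$, where $J\cap E\ne\emptyset$. Some extreme ray of the cone has a negative inner product with $p$. All generators on this ray have their indices in $J$, so they are independent. Hence there is only one, and Condition 1 fails. ∎

In general position both criteria become simple.

**Corollary 1.** *Let $z^*$ be a regular vertex with $|I|>m\ge2$, and suppose that any $m$ of the vectors $a_j$, $j\in I$, are independent. Then Condition 1 fails. Condition 2 holds if and only if, for each vertex $v$, there is $\lambda\in\Lambda\setminus\{v\}$ with $\lambda_j\le v_j$ for all $j\in B(v)$.*

*Proof.* We have $E\ne\emptyset$, and no two $a_j$ are parallel. So Condition 1 fails. General position also implies that every $T_{ij}$ is nonzero.

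Suppose that $w$ violates Condition 2, and let $v$ be a minimizing vertex. Then $\operatorname{supp}w\subset B(v)$. Any $\lambda\ne v$ in $\Lambda$ with $\lambda_{B(v)}\le v_{B(v)}$ would be a second minimizer. An entire edge at $v$ would then consist of minimizers. By (3), every component in $B(v)$ varies along this edge, which is a contradiction. So no such $\lambda$ exists at $v$.

Conversely, suppose that no such $\lambda$ exists at some vertex $v$. By (3), there is no nonzero $\xi\ge0$ with $T^\top\xi\ge0$. Ville's theorem of the alternative gives $w\in\mathbb R_+^{B(v)}$ with $Tw<0$, and after a small perturbation $w>0$. Extend $w$ by zero. By (3), $v$ is the unique minimizer of $w^\top\lambda$. Since $\Lambda$ has another vertex, $B(v)$ meets $E$. Thus $w$ violates Condition 2. ∎

## 5. A modified algorithm and its convergence

A trap arises when several terms of (10) pull $\lambda$ in different directions. If one term dominates, it is monotone in a single component $\lambda_j$, and a linear function has no spurious local minimizers on $\Lambda$. This suggests the following rule. Componentwise relaxation parameters are used for other purposes in [4].

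**Algorithm 1.**

*Step 1. Choose positive sequences $\mu_k\to0$, $\theta_k\to0$ and $\kappa_k\to0$ with $\kappa_k\le1$. The choice $\theta_k=\tau\mu_k$ is allowed. Let $k:=0$.*

*Step 2. Let $j(k)=1+(k\bmod\ell)$. Put $\vartheta^k_{j(k)}=\theta_k$, and $\vartheta_j^k=\kappa_k\theta_k$ for $j\ne j(k)$.*

*Step 3. Find a second-order point $(z^k,\lambda^k)$ of $\mathrm{RB}(\mu_k,\vartheta^k)$. Let $k:=k+1$ and go to Step 2.*

**Theorem 3.** *Suppose that Algorithm 1 generates a sequence $z^k$ converging to a regular vertex $z^*$. Then $z^*$ is weakly stationary. If upper-level strict complementarity holds, then $z^*$ is a B-stationary point of (1).*

*Proof.* Weak stationarity follows from Lemma 2. Suppose that $j_0\in J\cap E$, and apply Lemma 2 to the subsequence with $j(k)=j_0$. As in Proposition 1(1), we have $\lambda^*_{j_0}>0$ and $a_{j_0}^\top p<0$. For every other $j\in\operatorname{supp}\lambda^*$, equation (5) and $\kappa_k\to0$ give $a_j^\top p=0$.

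We claim that $a_i^\top p\ge0$ whenever $\lambda^*_i=0$. Such an index lies in $E$, so $\eta_i\ne0$, and we may take $D=\operatorname{supp}\lambda^*\cup\{i\}$ in Lemma 2(2). By Assumption 1(2), there is an admissible $d$ with $d_i=1$. If $a_i^\top p<0$, then the $i$-th term in (6) tends to $-\infty$, while the others stay bounded. This proves the claim.

Since $j_0\in E$, there is $\bar\lambda\in\Lambda$ with $\bar\lambda_{j_0}=0$. Then

$$0=\sum_{j\in I}(a_j^\top p)(\bar\lambda_j-\lambda^*_j)=-(a_{j_0}^\top p)\lambda^*_{j_0}+\sum_{i:\,\lambda^*_i=0}(a_i^\top p)\bar\lambda_i>0,$$

a contradiction. Thus $J\cap E=\emptyset$, and Lemma 1 completes the proof. ∎

The proof uses only that $z^*$ is a limit point of each of the $\ell$ subsequences. So if $\|z^{k+1}-z^k\|\to0$, the conclusion holds at every limit point that satisfies the two hypotheses on $z^*$.

Convergent sequences of this kind exist near every regular vertex $z^*$ that is a strict local minimizer of (1). To see this, minimize (4) with $z$ in a small closed ball around $z^*$; the sublevel sets are compact by $(*)$. Construct test points as in Proposition 2, with $s_j=\vartheta^k_j/(2\lambda_j^\circ)$, $t_i=\mu_k$, and $\omega_j=\frac12$ for $j\notin I$. Their values tend to $f(z^*)$. Hence every limit point of the minimizers is feasible with value at most $f(z^*)$, and so equals $z^*$.

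**Remark.** The positive results above concern exact second-order points. The inner loop of [12] stops at a first-order residual of order $\mu$, which is the order of the terms in (8), and we make no claim about such approximate points. The negative results need no such reservation, because exact local minimizers pass that first-order test.

## 6. Examples

In the first two examples $x\in[-1,1]$, and in all three $z^*=0$ is a regular vertex with $A=\emptyset$ and no $u$-coordinates.

**Example 1 (a trap for every ratio).** Consider

$$\min\ x-30y_1\quad\text{s.t.}\quad y\in\arg\min\{2y_1+y_2\mid y_1+y_2\ge x,\ y_1\ge0,\ y_2\ge0\}.$$

The lower-level solution is $y=(0,\max\{x,0\})$, so the problem is simply to minimize $x$ over $[-1,1]$. Here

$$\Lambda=\{(r,2-r,1-r)\mid0\le r\le1\},\qquad E=\{1,3\},\qquad\eta=(-1,-29,1).$$

As a function of $r$,

$$\Psi_\tau=\varphi_\tau\Big(\frac{-1}{r}\Big)+\varphi_\tau\Big(\frac{-29}{2-r}\Big)+\varphi_\tau\Big(\frac1{1-r}\Big).$$

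The slope of $\varphi_\tau$ lies in $[\frac12,1]$ on the negative axis and in $[0,\frac12]$ on the positive axis. Hence

$$\Psi_\tau(\tfrac23)-\Psi_\tau(\tfrac12)\le\tfrac12-\tfrac{29}{24}+\tfrac12<0,$$

and $\{\lambda_1>\frac12,\ \lambda_2>\frac12,\ \|\lambda\|<3\}$ is a well. Thus $x=0$, where the objective has slope one, is a $\tau$-trap for every $\tau\in(0,\infty]$. By Theorem 3, Algorithm 1 cannot converge to it.

**Example 2 (the shortcut can find a maximizer).** Let $y\in\mathbb R^3$ minimize $2y_1+y_2+y_3$ subject to $s_1=y_1+y_2-y_3-x\ge0$ and $(s_2,s_3,s_4)=y\ge0$. Take

$$f=s_2+s_4-\varepsilon(s_1+s_3),\qquad\varepsilon>0.$$

Then $y=(0,\max\{x,0\},0)$ and $f=-\varepsilon|x|$ on $\mathcal F$. So $z^*=0$ is the unique global maximizer. The multipliers are $(r,2-r,1-r,1+r)$ with $0\le r\le1$.

Fix a finite $\tau$. The derivative of $\lambda\mapsto\varphi_\tau(1/\lambda)$ is $-\sigma\Omega(\sigma)/(\tau\lambda)$, where $\sigma=\tau/\lambda$. Moreover, $\sigma\Omega(\sigma)=1-\Omega(\sigma)/(1-\Omega(\sigma))$ is positive and increasing in $\sigma>0$. Therefore

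$$\varphi_\tau\Big(\frac1{2-r}\Big)+\varphi_\tau\Big(\frac1{1+r}\Big)$$

is strictly convex in $r$ and symmetric about $\frac12$. It follows that $\{\frac14<\lambda_1<\frac34,\ \lambda_3>\frac18,\ \|\lambda\|<3\}$ is a well for all small $\varepsilon$. The maximizer is then a $\tau$-trap.

It is not an $\infty$-limit. Indeed, $J=\{1,3\}$ is contained in the support of neither vertex, so Proposition 1(3) excludes it.

**Example 3 (the two criteria differ).** Let $n=m=2$, $F=(0,-1)$ and

$$g=(-2y_1+y_2-x_1,\ \ -y_1+y_2,\ \ y_1+y_2,\ \ 2y_1+y_2-x_2).$$

The polytope $\Lambda$ is a quadrilateral whose vertices have the supports $\{1,3\}$, $\{1,4\}$, $\{2,3\}$ and $\{2,4\}$. Each support is disjoint from that of another vertex. By Corollary 1, Condition 2 holds and Condition 1 fails. Both facts persist under small perturbations of the vectors $a_j$ and $F(z^*)$.

For these constraints, every fixed ratio $\tau$ has a trap for an open set of multipliers $\eta$. With $\mu=o(\theta)$, on the other hand, convergence to $z^*$ implies B-stationarity for all $\eta$ outside finitely many hyperplanes.

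## References

1. Auslender, A., Cominetti, R., Haddou, M.: Asymptotic analysis for penalty and barrier methods in convex and linear programming, Math. Oper. Res., **22**, 43–62 (1997)
2. Benko, M., Mehlitz, P.: On implicit variables in optimization theory, J. Nonsmooth Anal. Optim., **2** (2021)
3. Bouza Allende, G., Still, G.: Solving bilevel programs with the KKT-approach, Math. Program., **138**, 309–332 (2013)
4. DeMiguel, V., Friedlander, M.P., Nogales, F.J., Scholtes, S.: A two-sided relaxation scheme for mathematical programs with equilibrium constraints, SIAM J. Optim., **16**, 587–609 (2005)
5. Dempe, S., Dutta, J.: Is bilevel programming a special case of a mathematical program with complementarity constraints?, Math. Program., **131**, 37–48 (2012)
6. Dempe, S., Franke, S.: Solution of bilevel optimization problems using the KKT approach, Optimization, **68**, 1471–1489 (2019)
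7. Facchinei, F., Jiang, H., Qi, L.: A smoothing method for mathematical programs with equilibrium constraints, Math. Program., **85**, 107–134 (1999)
8. Fukushima, M., Pang, J.-S.: Convergence of a smoothing continuation method for mathematical programs with complementarity constraints, in Ill-posed Variational Problems and Regularization Techniques, Springer, 99–110 (1999)
9. Gfrerer, H., Ye, J.J.: New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis, SIAM J. Optim., **27**, 842–865 (2017)
10. Jiang, X., He, C., Hong, M., Zhang, S.: On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem, arXiv:2605.14409 (2026)
11. Lämmel, S., Shikhman, V.: On stability of the Scholtes regularization for mathematical programs with complementarity constraints, arXiv:2501.07383 (2025)
12. Liu, X.-W., Sun, J.: Generalized stationary points and an interior-point method for mathematical programs with equilibrium constraints, Math. Program., **101**, 231–261 (2004)
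13. Pozharskiy, A., Pacaud, F., Diehl, M., Nurkanović, A.: CCOpt: an open-source solver for large-scale mathematical programs with complementarity constraints, arXiv:2604.18726 (2026)
14. Raghunathan, A.U., Biegler, L.T.: An interior point method for mathematical programs with complementarity constraints (MPCCs), SIAM J. Optim., **15**, 720–750 (2005)
15. Scholtes, S.: Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, SIAM J. Optim., **11**, 918–936 (2001)
16. On local minimizers of the gap penalty for generalized bilevel programs, preprint, arXiv:2612.32369 (2026)
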